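\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[mathscr]{eucal}
\def\rf{\par\noindent\hangindent\parindent}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Kz}{{\mathscr K}_0}
\newcommand{\RSS}{{\rm RSS}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\medskip\noindent}
\newcommand{\res}[1]{\medskip\noindent{\bf #1}\ }
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\noindent{\Large\bf Model weights that guarantee the coverage probability of model averaged tail area confidence intervals in regression}

\bigskip

\noindent\textit{Key words and phrases:} Confidence coefficient; expected length; MATA confidence interval; model averaging; model weights.

\bigskip

\noindent\textit{MSC 2020:} Primary 62F25; secondary 62J05

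\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textit{Abstract:} Previous work on the model averaged tail area (MATA) confidence interval identifies data-based model weights that should not be used. We find weights that can be. Consider normal linear regression with known error variance. Suppose that the odds of the submodels against the full model sum to at most $\tau\le1$, and that each log odds is an $\eta$-Lipschitz function of the square root of the submodel's chi-squared statistic. We prove that these conditions guarantee at least nominal coverage, for all designs, numbers of models, parameter values and confidence levels, if and only if $\eta\le2\phi\big(\Phi^{-1}((1+\tau)/2)\big)$. For unknown variance we prove an exact finite sample guarantee, with a different constant. It requires nominal coverage of at least $1/2$, at least three residual degrees of freedom, and submodels that reduce the variance of the estimator by a specified factor. Suitable weights of this kind make the interval shorter on average than the full-model interval when the submodels are true. For large samples, highly correlated estimators and nominal coverage of at least 0.9, its expected length under a submodel can be brought arbitrarily close to Pratt's lower bound.

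\head{1. INTRODUCTION}
A model averaged confidence interval is meant to do two things. Its {\sl confidence coefficient}, the infimum of its coverage probability, should be at least the nominal value $1-\alpha$. It should also be shorter than the usual interval based on the full model when a simpler model is true. The early proposals each give up one of these aims. The interval of Buckland {\it et al.} (1997) rests on an incorrect distributional approximation (Hjort \& Claeskens, 2003). The corrected interval of Hjort \& Claeskens (2003) is essentially the usual interval (Kabaila \& Leeb, 2006; Wang \& Zhou, 2013).

The model averaged tail area (MATA) interval of Turek \& Fletcher (2012) is a more hopeful candidate, and the central question about it is how to weight the models. For two nested models, Kabaila, Welsh \& Abeysekera (2016) derive formulas for its coverage probability and expected length. Kabaila, Welsh \& Mainzer (2017) find numerically that it does fairly well if the simpler model is not given much weight. For all subsets of a set of regressors, Kabaila (2017) bounds its confidence coefficient from above and thereby eliminates weights based on BIC. An upper bound cannot certify a choice of weights, however. These papers leave open whether any weights achieve both aims.

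We show that such weights exist. Write $r_K$ for the odds of a submodel, that is, its weight divided by the weight on the full model. Our main result, Theorem 1, concerns known error variance. Suppose that the odds sum to at most $\tau\le1$, and that $\ln r_K$ changes at rate at most $\eta$ as a function of the square root of the chi-squared statistic for that submodel. Then the confidence coefficient is at least $1-\alpha$ whenever
\begin{equation}\label{etastar}
\eta\le\eta^*(\tau)=2\,\phi\Big(\Phi^{-1}\Big(\frac{1+\tau}{2}\Big)\Big),
\end{equation}
where $\phi$ and $\Phi$ are the $N(0,1)$ pdf and cdf, and $\eta^*(1)=0$. The interval needs no widening or recalibration. The same weights serve for every design, every parameter of interest and every $\alpha$, and the number of models is arbitrary. Theorem 2 shows that, for each $\tau$, no larger constant has this property. It also shows that, for two models with correlated estimators, odds that decay faster than exponentially lose coverage at every level. The usual information criteria give such odds.

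For unknown variance, Corollary 1 carries the guarantee over to large samples with a fixed number of regressors. Theorem 3 gives an exact finite sample guarantee, under a checkable condition on the submodels that receive weight. Theorem 4 shows that, for small $\tau$, exponentially decaying odds reduce the expected length when the submodels are true. Theorem 5 evaluates the large sample reduction for $\tau\ge1/2$, using weights that may contain the BIC penalty. For $\alpha=0.05$ this reduction approaches 15\% as $\tau$ and the relevant correlation approach 1. By Pratt (1961), no valid interval can do better.

There are other intervals that exploit uncertain restrictions while retaining their coverage. Kabaila \& Giri (2009) construct one, for a single restriction, by numerical optimization. Hoff \& Yu (2019) and Sengupta \& Janson (2024) invert specially designed exact tests. These are not model averages, and we do not claim shorter length than they attain. Like Sengupta \& Janson (2024), we use the classical device of conditioning on a statistic that is sufficient for the nuisance parameters. Our Lipschitz condition resembles differential privacy, which Zrnic \& Jordan (2023) use to determine how much to widen intervals after model selection. Lemma 2 applies the composition property of normal testing problems that underlies the work of Dong, Roth \& Su (2022). Note that an average of valid tail areas generally needs a correction factor of 2 (see Vovk \& Wang, 2020). Here no correction is needed, although all but one of the tail areas may be invalid.

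\head{2. THE MATA INTERVAL FOR GENERAL DATA-BASED WEIGHTS}
We use the framework of Kabaila (2017). Let $\by\sim N(\bX\bbeta,\sigma^2\boldsymbol{I})$, where $\bX$ is a known $n\times p$ matrix of rank $p$, and let $m=n-p>0$. The parameter of interest is $\theta=\ba^\top\bbeta$, where $\ba\ne\boldsymbol{0}$ has its last $p-q$ components equal to zero. For $K\subset\{q+1,\dots,p\}$, the model ${\cal M}_K$ specifies that $\beta_j=0$ for all $j\in K$.

For this model, let $\Pi_K$ be the hat matrix, $\RSS_K$ the residual sum of squares and $\widehat\theta_K$ the least squares estimator of $\theta$. Put $S_K^2=\RSS_K/(m+|K|)$ and $v_K={\rm var}(\widehat\theta_K)/\sigma^2$. We omit the subscript for the full model, $K=\varnothing$. Define
\[
U_K=\RSS_K-\RSS=\|(\Pi-\Pi_K)\by\|^2,\qquad s_K=(v_K/v)^{1/2},\qquad \rho_K=(1-s_K^2)^{1/2}.
\]
For $K=\{j\}$, $\rho_K$ is the absolute correlation between $\widehat\theta$ and $\widehat\beta_j$. The unit vector $\bg=v^{-1/2}\bX(\bX^\top\bX)^{-1}\ba$ satisfies
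\begin{equation}\label{geom}
\widehat\theta_K=v^{1/2}\bg^\top\Pi_K\by,\qquad\|\Pi_K\bg\|=s_K>0,\qquad\|(\Pi-\Pi_K)\bg\|=\rho_K.
\end{equation}

Let $\Kz$ be any family of nonempty subsets of $\{q+1,\dots,p\}$, for example all of them. Sums over $K$ run over $\Kz$. The odds $r_K=r_K(\by)$ are positive measurable functions. Put
\[
h(z)=\frac{1}{1+\sum r_K}\left\{G_m\bigg(\frac{\widehat\theta-z}{S\,v^{1/2}}\bigg)+\sum r_K\,G_{m+|K|}\bigg(\frac{\widehat\theta_K-z}{S_K\,v_K^{1/2}}\bigg)\right\},
\]
where $G_\nu$ is the $t_\nu$ cdf. Throughout, $u=\alpha/2$. The MATA interval is $I=\{z:u\le h(z)\le1-u\}$. When $\sigma$ is known, we replace $S$ and each $S_K$ by $\sigma$ and each $G_\nu$ by $\Phi$, obtaining $h_\sigma$ and $I_\sigma$. We measure the lack of fit of ${\cal M}_K$ by
\[
Z_K^\sigma=U_K^{1/2}/\sigma\qquad\text{or}\qquad Z_K=m^{1/2}\sinh^{-1}\big((U_K/\RSS)^{1/2}\big),
\]
according as $\sigma$ is known or unknown. The upper $\epsilon$ quantiles of $N(0,1)$ and $t_m$ are denoted by $z(\epsilon)$ and $t(\epsilon)$.

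\head{3. TWO PRELIMINARY RESULTS}
For $\lambda\ge0$ and $L\ge0$, consider deciding between $N(0,1)$ and $N(L,1)$ from one observation, with prior odds $e^\lambda$ in favor of the first. Let $c(\lambda,L)$ be the Bayes error probability. The main theorem rests on two properties of this function. All proofs are in the appendix.

\res{Lemma 1.}{\sl Let $Z\sim N(0,1)$. For all $\lambda\ge0$, $L\ge0$ and $0<\tau\le1$,
\[
\ln\frac{1-c(\lambda,L)}{c(\lambda,L)}\ \ge\ E|\lambda+LZ|\ \ge\ \tau\lambda+\eta^*(\tau)L .
\]}

\res{Lemma 2.}{\sl Let $s,\rho\ge0$ satisfy $s^2+\rho^2=1$. For real $b$, put $\xi=\Phi(b)$ and $\zeta=\Phi(-b-sL)$. Then
\[
c(\lambda,L)\le\big(1-c(\lambda,\rho L)\big)\min(\xi,\zeta)+c(\lambda,\rho L)\max(\xi,\zeta).
\]}

The relation $s^2+\rho^2=1$ explains why one condition can serve for all designs. As $\widehat\theta$ moves, the standardized estimator under ${\cal M}_K$ moves at rate $s_K$, while $Z_K^\sigma$ moves at rate at most $\rho_K$. So a submodel whose weight can change quickly has a tail area that changes slowly.

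\head{4. A SHARP CONDITION ON THE WEIGHTS WHEN THE ERROR VARIANCE IS KNOWN}
Consider the following conditions.
\begin{itemize}
\item[\bf W1] $\sum r_K(\by)\le\tau$ for all $\by$.
\item[\bf W2] $|\ln r_K(\by+t\sigma\bg)-\ln r_K(\by)|\le\eta\,\rho_K|t|$ for all $K\in\Kz$, all $\by$ and all real $t$.
\end{itemize}
By \eqref{geom}, W2 holds for every $\bX$ and $\ba$ if $r_K=\psi_K(Z_K^\sigma)$ and each $\ln\psi_K$ is $\eta$-Lipschitz.

\res{Theorem 1.}{\sl Suppose that W1 and W2 hold, with $0<\tau\le1$ and $\eta\le\eta^*(\tau)$. Then $P(\theta\in I_\sigma)\ge1-\alpha$ for every $\bbeta$ and every $\alpha\in(0,1)$.}

\medskip

A simple example is
\begin{equation}\label{expo}
r_K=\tau\,\pi_K\exp(-\eta Z_K^\sigma),
\end{equation}
where the $\pi_K$ are positive constants with sum 1 and $0<\eta\le\eta^*(\tau)$. The $\pi_K$ may favor small models as strongly as one wishes. For these odds the confidence coefficient is exactly $1-\alpha$, since they tend to 0 in probability as $\beta_{q+1},\dots,\beta_p\to\infty$.

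The converse needs only two models. For $\alpha\le1/2$ and $0<\tau<1$, define
\[
\overline\eta(\tau,\alpha)=\frac{\ln\big((1-u)/u\big)}{z(u(1+\tau))+z(u(1-\tau))}.
\]

\res{Theorem 2.}{\sl Let $\Kz$ consist of the single set $K=\{p\}$, and write $\rho=\rho_K$. Let $r_K=\psi(Z^\sigma_K)$, where $\psi$ is positive, continuous and nonincreasing. The confidence coefficient of $I_\sigma$ is less than $1-\alpha$ in each of the following cases.
\begin{enumerate}
\item For some $\alpha\in(0,1)$ and all $\rho$ close enough to 1, if $\psi$ is differentiable at a point $t$ with $\psi(t)<2\Phi(t)-1$ and $-\psi'(t)/\psi(t)>\eta^*(\psi(t))$.
\item For given $\alpha\le1/2$ and all $\rho$ close enough to 1, if $\psi(t)=\tau\exp(-\eta\max(t-t_0,0))$ with $0<\tau<1$, $t_0\ge z(u)$ and $\eta>\overline\eta(\tau,\alpha)$.
\item For all $\alpha\in(0,1)$ and all $\rho>0$, if $\psi(t+\delta)/\psi(t)\to0$ as $t\to\infty$ for each $\delta>0$.
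\end{enumerate}}

Suppose that $\tau<1$ and $\eta>\eta^*(\tau)$. Then (a) applies to the function in (b), with $t_0\ge\Phi^{-1}((1+\tau)/2)$ and $t$ slightly larger than $t_0$. The case $\tau=1$ follows on decreasing $\tau$ slightly. Thus {\sl W1 and W2 guarantee nominal coverage for all designs and all levels if and only if \eqref{etastar} holds}. For a single level $\alpha\le1/2$, the best constant lies between $\eta^*(\tau)$ and $\overline\eta(\tau,\alpha)$.

For known variance, an information criterion with penalty $d$ per parameter gives $\psi(t)=\exp((d-t^2)/2)$. By (c), these odds fail, and so does every positive multiple of every positive power of them.

\head{5. RESULTS FOR UNKNOWN ERROR VARIANCE}
Theorem 1 has the following large sample consequence, which is uniform in the design and the parameters.

\res{Corollary 1.}{\sl Fix $p$, $q$, $\Kz$ and $0<\tau<1$. Let $r_K=\psi_K(Z_K)$ for fixed functions $\psi_K$ such that $\sum\sup\psi_K\le\tau$, each $\ln\psi_K$ is $\eta^*(\tau)$-Lipschitz and $\psi_K(t)\to0$ as $t\to\infty$. Then, for every $\alpha\in(0,1)$,
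\[
\liminf_{n\to\infty}\ \inf_{\bX,\ba,\bbeta,\sigma}P(\theta\in I)\ge1-\alpha .
\]}

For an exact result, we replace W2 by the following condition.
\begin{itemize}
\item[\bf W3] For all $K\in\Kz$ and all $\by$ with $\RSS>0$,
\[
\limsup_{\by'\to\by}\frac{|\ln r_K(\by')-\ln r_K(\by)|}{\|\by'-\by\|}\le\frac{\eta_K}{S}.
\]
\end{itemize}
The gradients of $U_K^{1/2}$ and $\RSS^{1/2}$ are orthogonal unit vectors, so the gradient of $Z_K$ has norm $1/S$. The local Lipschitz constant of $Z_K$ is also $1/S$ where $U_K=0$. Hence $r_K=\psi_K(Z_K)$ satisfies W3 if $\ln\psi_K$ is $\eta_K$-Lipschitz.

Let $F_\nu$ be the cdf on $[-1,1]$ with pdf $f_\nu(x)\propto(1-x^2)^{\nu/2-1}$, so that $F_\nu(x)=G_\nu\big(\nu^{1/2}x/(1-x^2)^{1/2}\big)$. The upper $\epsilon$ quantile of $F_m$ is $x(\epsilon)=t(\epsilon)/(m+t(\epsilon)^2)^{1/2}$. Define
\begin{gather*}
\kappa_K=s_K\Big(\frac{m+|K|-2}{m-2}\Big)^{1/2},\\
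L_m=x(u(1+\tau))+x(u(1-\tau)),\qquad M_m=t(u(1+\tau))+t(u(1-\tau)).
\end{gather*}

\res{Theorem 3.}{\sl Let $m\ge3$, $\alpha\le1/2$ and $0<\tau<1$. Suppose that $\kappa_KL_m<2x(u)$ for all $K\in\Kz$, so that
\begin{equation}\label{etaK}
\eta_K=\frac1{M_m}\ln\frac{F_m\big(x(u)-\kappa_KL_m\big)}{u}
\end{equation}
is positive. If W1 and W3 hold with these constants, then $P(\theta\in I)\ge1-\alpha$ for all $\bbeta$ and $\sigma$.}

\medskip

The condition on $\Kz$ involves only known quantities, and it is met by giving no weight to the submodels that violate it. Since $L_m\to2x(u)$ as $\tau\to0$, every submodel with $\kappa_K<1$ is allowed when $\tau$ is small.

As $m\to\infty$ and $\kappa_K\to0$, \eqref{etaK} tends to $\overline\eta(\tau,\alpha)$. This limit cannot be improved. By the approximation \eqref{approx} in the appendix, each failure in Theorem 2(b) persists for unknown variance and large $m$.

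\head{6. NUMERICAL ILLUSTRATIONS}
The function $\eta^*$ decreases from $(2/\pi)^{1/2}=0.798$ to 0, with $\eta^*(0.25)=0.758$, $\eta^*(0.5)=0.636$ and $\eta^*(0.8)=0.351$. For comparison, $\overline\eta(0.5,0.05)=0.911$.

Kabaila (2017, Section 5) analyzes the Air Pollution data of Chatterjee \& Hadi (2012), with $n=60$, $p=16$ and $q=1$. One regressor has $\rho_{\{j\}}=0.9599$. For nominal coverage 0.95, he finds that the confidence coefficient is at most 0.8900 with AIC weights and at most 0.7940 with BIC weights.

Let $\Kz$ consist of the 16,384 sets that contain $j$, and take $\tau=1/2$. For these sets $s_K\le s_{\{j\}}$, which gives $\kappa_K\le0.327$. Also $x(u)\approx0.291$, $L_m\approx0.595$ and $M_m\approx4.14$, so that \eqref{etaK} gives $\eta_K>0.8$. The odds $r_K=\frac12\pi_K\exp(-0.8Z_K)$ therefore give a confidence coefficient of at least 0.95, for any positive $\pi_K$ with sum 1.

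\head{7. THE EXPECTED LENGTH OF THE MATA INTERVAL}
The {\sl scaled expected length} is the expected length of the MATA interval divided by that of the usual $1-\alpha$ interval based on the full model.

\res{Theorem 4.}{\sl Let $\alpha\le1/2$, $\eta>0$ and $0<\tau\le1$. Consider $I_\sigma$ with the odds \eqref{expo}, or $I$ with $Z_K$ in place of $Z_K^\sigma$ in these odds.
\begin{enumerate}
\item The ratio of its length to the length of the usual interval is a bounded function of $\by$. This ratio tends to 1 as the smallest of the lack of fit statistics tends to $\infty$.
\item Suppose that $\rho_K>0$ for some $K\in\Kz$. For all sufficiently small $\tau$, the scaled expected length is less than 1 at every $(\bbeta,\sigma)$ for which all of the models ${\cal M}_K$, $K\in\Kz$, are true.
\end{enumerate}}

Take $\eta$ and then $\tau$ small enough. Theorems 1 and 4 then show that both aims stated in the introduction can be achieved, for known variance, whenever some $\rho_K$ is positive. Theorems 3 and 4 show this for unknown variance, whenever $m\ge3$ and some $\kappa_K$ is less than 1.

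To see how large the gain can be, we use the large sample framework of Kabaila (2017, Section 6). Fix $p$, $q$ and $\ba$, and suppose that $\bX^\top\bX/n$ has a nonsingular limit. Then $s_K$ has a limit $s_K^\infty>0$. Take
\[
\Kz=\Big\{K:\ s_K^\infty<\frac{2z(u)}{z(u(1+\tau))+z(u(1-\tau))}\Big\},
\]
assumed to be nonempty. The threshold is 0.975 for $\alpha=0.05$ and $\tau=1/2$. For $K\in\Kz$, \eqref{etaK} has a positive limit. Fix $\eta>0$ below all of these limits. Let $d_n\to\infty$ with $d_n/n^{1/2}\to0$, as holds for the BIC penalty $d_n=\ln n$. Define
\begin{equation}\label{bic}
r_K=\frac{\tau E_K}{1+\sum_{J\in\Kz}E_J},\qquad E_K=\exp\Big(\frac{d_n|K|-\eta Z_K}{2}\Big).
\end{equation}
For $0<s\le1$, let $k(\delta,s)$ be the solution for $k$ of
\begin{equation}\label{kdef}
\Phi(-k)+\tau\,\Phi\big((\delta-k)/s\big)=u(1+\tau).
\end{equation}
Put $e(s)=E\,k\big((1-s^2)^{1/2}Z,s\big)\big/z(u)$, where $Z\sim N(0,1)$, and put $\Psi(z)=z\Phi(z)+\phi(z)$.

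\res{Theorem 5.}{\sl In this framework, let $\alpha\le0.1$ and $1/2\le\tau<1$, and let $I$ have the odds \eqref{bic}.
\begin{enumerate}
\item For all sufficiently large $n$, the confidence coefficient of $I$ is at least $1-\alpha$.
\item Fix $(\bbeta,\sigma)$ and let $K^*=\{j>q:\beta_j=0\}$. As $n\to\infty$, the scaled expected length tends to $e(s_{K^*}^\infty)$ if $K^*\in\Kz$, and to 1 otherwise.
\item The function $e$ is strictly increasing on $(0,1]$, with $e(1)=1$ and $e(0+)=\Psi\big(z(u(1+\tau))\big)/z(u)$.
\end{enumerate}}

Pratt (1961) shows that a $1-\alpha$ confidence set for the mean of a $N(\mu,1)$ observation has expected length at least $2\Psi(z(\alpha))$ at each $\mu$. Apply this to the mean vectors $\bX\bbeta+t\bg$, $t\in\mathbb R$, with $\sigma$ fixed. It follows that no interval for $\theta$ with confidence coefficient at least $1-\alpha$ has limiting scaled expected length below $\Psi(z(\alpha))/z(u)$, at any parameter value. This is the limit of $e(0+)$ as $\tau\to1$. For $\alpha=0.05$, Pratt's bound is 0.850, while $e(0+)$ is 0.916 for $\tau=0.5$ and 0.862 for $\tau=0.9$.

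Part (a) holds uniformly in the parameters. Part (b) is pointwise, and the interval can be longer than the usual one when a submodel is slightly wrong.

\head{8. CONCLUSION}
The MATA interval retains its nominal coverage if the full model keeps enough weight and the log odds respond to lack of fit at a bounded rate. For known variance, \eqref{etastar} is the exact trade-off between these two requirements over all designs and levels, however many models are averaged. For unknown variance we have an exact guarantee under a condition on the submodels, and a uniform large sample guarantee without it. We have not determined the best constant over all designs at a single confidence level, nor the valid weights that minimize expected length for a given design.

\bigskip
\noindent{\bf BIBLIOGRAPHY}
\medskip

\rf Buckland, S.T., Burnham, K.P. \& Augustin, N.H. (1997). Model selection: an integral part of inference. {\it Biometrics}, 53, 603--618.

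\rf Chatterjee, S. \& Hadi, A.S. (2012). {\it Regression Analysis by Example, 5th edition}. Wiley, Hoboken, NJ.

\rf Dong, J., Roth, A. \& Su, W.J. (2022). Gaussian differential privacy. {\it Journal of the Royal Statistical Society, Series B}, 84, 3--37.

\rf Hjort, N.L. \& Claeskens, G. (2003). Frequentist model average estimators. {\it Journal of the American Statistical Association}, 98, 879--899.

\rf Hoff, P. \& Yu, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. {\it Electronic Journal of Statistics}, 13, 94--119.

\rf Kabaila, P. (2017). Upper bounds on the minimum coverage probability of model averaged tail area confidence intervals in regression. arXiv:1702.05189.

\rf Kabaila, P. \& Giri, K. (2009). Confidence intervals in regression utilizing prior information. {\it Journal of Statistical Planning and Inference}, 139, 3419--3429.

\rf Kabaila, P. \& Leeb, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. {\it Journal of the American Statistical Association}, 101, 619--629.

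\rf Kabaila, P., Welsh, A.H. \& Abeysekera, W. (2016). Model-averaged confidence intervals. {\it Scandinavian Journal of Statistics}, 43, 35--48.

\rf Kabaila, P., Welsh, A.H. \& Mainzer, R. (2017). The performance of model averaged tail area confidence intervals. {\it Communications in Statistics - Theory and Methods}, 46, 10718--10732.

\rf Pratt, J.W. (1961). Length of confidence intervals. {\it Journal of the American Statistical Association}, 56, 549--567.

\rf Sengupta, S. \& Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

\rf Turek, D. \& Fletcher, D. (2012). Model-averaged Wald confidence intervals. {\it Computational Statistics and Data Analysis}, 56, 2809--2815.

\rf Vovk, V. \& Wang, R. (2020). Combining $p$-values via averaging. {\it Biometrika}, 107, 791--808.

\rf Wang, H. \& Zhou, S.Z.F. (2013). Interval estimation by frequentist model averaging. {\it Communications in Statistics - Theory and Methods}, 42, 4342--4356.

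\rf Zrnic, T. \& Jordan, M.I. (2023). Post-selection inference via algorithmic stability. {\it Annals of Statistics}, 51, 1666--1691.

\bigskip
\noindent{\bf APPENDIX}

\head{Proof of Lemma 1}
The case $L=0$ is immediate, so let $L>0$. Center the two distributions at $-L/2$ and $L/2$. Their densities, multiplied by the prior probabilities, are $C\phi(z)\exp(\pm(\lambda-Lz)/2)$ for a common constant $C$. Integrating the smaller and the larger of these gives
\[
c(\lambda,L)=C\,Ee^{-W/2},\qquad1-c(\lambda,L)=C\,Ee^{W/2},\qquad W=|\lambda+LZ|.
\]
Let $\mu=EW$, so that $\mu\ge\lambda$. The first inequality is equivalent to $E\sinh((W-\mu)/2)\ge0$.

The pdf $f$ of $W$ is proportional to $\exp(-w^2/(2L^2))\cosh(\lambda w/L^2)$ for $w>0$. Since $\ln\cosh$ is 1-Lipschitz,
\[
\ln f(\mu+x)-\ln f(\mu-x)\le2(\lambda-\mu)x/L^2\le0\qquad(0<x<\mu).
\]
So $\Delta(x)=f(\mu+x)-f(\mu-x)$ is nonpositive for $0<x<\mu$. It is positive for $x>\mu$, where $f(\mu-x)=0$. As $\sinh(x/2)/x$ is increasing,
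\[
E\sinh\frac{W-\mu}{2}=\int_0^\infty\sinh(x/2)\,\Delta(x)\,dx\ge\frac{\sinh(\mu/2)}{\mu}\int_0^\infty x\,\Delta(x)\,dx=0 .
\]
For the second inequality, let $z_\tau=\Phi^{-1}((1+\tau)/2)$, which is $\infty$ for $\tau=1$. Then
\[
EW\ge E\big\{(\lambda+LZ)\,{\rm sign}(Z+z_\tau)\big\}=\tau\lambda+2\phi(z_\tau)L .
\]

\head{Proof of Lemma 2}
Observe independent unit-variance normal variables $(Y_1,Y_2)$ with mean either $(0,0)$ or $(sL,\rho L)$. By rotation, the Bayes error probability is $c(\lambda,L)$. The tests that reject the first hypothesis when $Y_1>-b$ and when $Y_1>b+sL$ have error probabilities $(\xi,\zeta)$ and $(\zeta,\xi)$, respectively.

Make a preliminary decision by applying the Bayes rule to $Y_2$ alone. It is wrong with probability $c(\lambda,\rho L)$. Then apply whichever of the two tests has the smaller error probability under the hypothesis just chosen. The final decision is wrong with probability $\min(\xi,\zeta)$ if the preliminary decision was right, and with probability $\max(\xi,\zeta)$ otherwise. The overall error probability of this rule is at least $c(\lambda,L)$.

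\head{Proof of Theorem 1}
\underbar{Step 1: conditioning.} The variable $A=(\widehat\theta-\theta)/(\sigma v^{1/2})$ is $N(0,1)$ and is independent of $\by-\sigma A\bg$. Condition on this vector, and regard the odds as functions of $A$. By \eqref{geom}, there are constants $b_K$ such that $h_\sigma(\theta)$ equals
\[
H(A)=\frac{\Phi(A)+\sum r_K(A)\,\Phi(s_KA+b_K)}{1+R(A)},\qquad R(A)=\sum r_K(A)\le\tau .
\]
By W2, $\ln r_K$ is $\eta\rho_K$-Lipschitz in $A$. The function $H$ is continuous, with limits 0 and 1 at $-\infty$ and $\infty$, but it need not be monotone. Let
\[
A_1=\sup\{A:H(A)<u\},\qquad A_2=\inf\{A:H(A)>1-u\},
\]
so that $H(A_1)=u$ and $H(A_2)=1-u$. Put $\xi=\Phi(A_1)$ and $\zeta=\Phi(-A_2)$. The conditional probability of noncoverage is at most $\xi+\zeta$. It suffices to prove that $\xi+\zeta\le2u$.

\medskip
\noindent\underbar{Step 2: $A_1<A_2$.} Suppose instead that $A_2<A_1$. By W1, both $\xi$ and $\zeta$ are at most $u(1+\tau)<(1+\tau)/2$. Hence $|A|<z_\tau$ and $\phi(A)>\eta^*(\tau)/2$ on $[A_2,A_1]$. The function
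\[
(1+R(A))\big(H(A)-\tfrac12\big)=\Phi(A)-\tfrac12+\sum r_K(A)\big(\Phi(s_KA+b_K)-\tfrac12\big)
\]
is absolutely continuous. Its derivative is at least $\phi(A)-\eta\tau/2>0$ almost everywhere on $[A_2,A_1]$. But it is positive at $A_2$ and negative at $A_1$, which is a contradiction.

\medskip
\noindent\underbar{Step 3: an inequality for each submodel.} Replacing $A$ by $-A$ and $H$ by $1-H$ if necessary, assume that $\xi\ge\zeta$. Then $|A_1|\le A_2$. Put
\[
L=A_2-A_1,\quad\lambda=(A_2^2-A_1^2)/2,\quad\vartheta=\tanh(\lambda/2),\quad\vartheta'=\tanh(\tau\lambda/2).
\]
Concavity of $\tanh$ on $[0,\infty)$ gives $\vartheta'\ge\tau\vartheta$. In the problem of Section 3, the prior probabilities are $(1\pm\vartheta)/2$ and the Bayes rule has threshold $L/2+\lambda/L=A_2$. Its two error probabilities are $\zeta$ and $\xi$. Writing $c=c(\lambda,L)$, we obtain
\begin{equation}\label{cform}
c=\tfrac12(\xi+\zeta)-\tfrac12\vartheta(\xi-\zeta).
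\end{equation}

Let $\xi_K=\Phi(s_KA_1+b_K)$ and $\zeta_K=\Phi(-s_KA_2-b_K)$. We claim that
\begin{equation}\label{key}
(1+\vartheta')\,r_K(A_1)\,(\xi_K-c)+(1-\vartheta')\,r_K(A_2)\,(\zeta_K-c)\ge0 .
\end{equation}
This is clear if $\min(\xi_K,\zeta_K)\ge c$. Otherwise, Lemma 2 followed by Lemma 1 gives
\[
\frac{\max(\xi_K,\zeta_K)-c}{c-\min(\xi_K,\zeta_K)}\ge\frac{1-c(\lambda,\rho_KL)}{c(\lambda,\rho_KL)}\ge\exp(\tau\lambda+\eta\rho_KL).
\]
Now $(1+\vartheta')/(1-\vartheta')=e^{\tau\lambda}$. By W2, the ratio of the two positive coefficients in \eqref{key}, taken in either order, is therefore at most $\exp(\tau\lambda+\eta\rho_KL)$. This proves \eqref{key}.

\medskip
\noindent\underbar{Step 4: summation.} The equations $H(A_1)=u$ and $H(A_2)=1-u$ give
\begin{align*}
\sum r_K(A_1)(\xi_K-c)&=R(A_1)(u-c)-(\xi-u),\\
\sum r_K(A_2)(\zeta_K-c)&=R(A_2)(u-c)-(\zeta-u).
\end{align*}
Summing \eqref{key} over $K$, we find that
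\[
(\xi+\zeta-2u)+\vartheta'(\xi-\zeta)\le\big\{(1+\vartheta')R(A_1)+(1-\vartheta')R(A_2)\big\}(u-c).
\]
Suppose that $\xi+\zeta>2u$. By \eqref{cform}, $u-c<\vartheta(\xi-\zeta)/2$. The expression in braces lies in $[0,2\tau]$, so the right-hand side is at most $\tau\vartheta(\xi-\zeta)\le\vartheta'(\xi-\zeta)$. This gives $\xi+\zeta\le2u$, a contradiction.

\head{Proof of Theorem 2}
Let $B$ be $\widehat\beta_p$ divided by its standard deviation, with the sign chosen so that its correlation with $A$ is $\rho$. Write $s=s_K$. Then $Z_K^\sigma=|B|$ and $B=\rho A+C$, where $C\sim N(\gamma,s^2)$ is independent of $A$ and $\gamma$ is a free parameter. Also
\[
h_\sigma(\theta)=\frac{\Phi(A)+\psi(|B|)\,\Phi(sA-\rho C/s)}{1+\psi(|B|)}.
\]
Write $C=\gamma+sZ$. For fixed $\gamma>0$, this expression converges almost surely, as $\rho\to1$, to $H_1(A)=\Phi(A)/(1+\psi(|A+\gamma|))$. By Fatou's lemma, for (a) and (b) it suffices to find $\gamma>0$ with $P(H_1(A)\notin[u,1-u])>\alpha$.

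\medskip
\noindent\underbar{Proof of part (a).} Let $A_0=\Phi^{-1}((1+\psi(t))/2)$, so that $0<A_0<t$, and take $\gamma=t-A_0$. The function $H_1$ is continuous, is strictly increasing on $[0,\infty)$ and has supremum less than $1/2$ on $(-\infty,0]$. Moreover $H_1(A_0)=1/2$ and, by hypothesis,
\[
H_1'(A_0)=\frac{\phi(A_0)-\psi'(t)/2}{1+\psi(t)}>\phi(A_0).
\]
Hence $P(u\le H_1(A)\le1-u)/(1-\alpha)\to\phi(A_0)/H_1'(A_0)<1$ as $\alpha\to1$.

\medskip
\noindent\underbar{Proof of part (b).} Let $A_1=-z(u(1+\tau))$, $A_2=z(u(1-\tau))$ and $\gamma=t_0-A_1$. For $A\le-z(u)$ we have $H_1(A)<\Phi(A)\le u$. For $-z(u)<A<A_1$ we have $0<A+\gamma<t_0$, so $H_1(A)=\Phi(A)/(1+\tau)<u$. Thus $P(H_1(A)<u)\ge u(1+\tau)$. On $[A_1,\infty)$ the function $H_1$ is continuous and increasing, and $\eta>\overline\eta(\tau,\alpha)$ gives
\[
H_1(A_2)=\frac{1-u+u\tau}{1+\tau e^{-\eta(A_2-A_1)}}>1-u .
\]
So $P(H_1(A)>1-u)>u(1-\tau)$, and the two probabilities sum to more than $\alpha$.

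\medskip
\noindent\underbar{Proof of part (c).} The hypothesis implies that $\psi(t)\to0$. Condition on a large value of $C$, and put $r_1=\psi(C)$ and $r_2=\psi(C+\rho z(u))$. For $A\le0$ the submodel tail area is at most $u/2$. For $-z(u)\le A\le0$ the odds are at least $r_1$. Hence $h_\sigma(\theta)<u$ whenever $\Phi(A)<u+ur_1/2$. For $A\ge z(u)$ the odds are at most $r_2$, so $h_\sigma(\theta)>1-u$ whenever $\Phi(-A)<u-r_2$.

Since $r_2/r_1\to0$, there is a $C_0$ such that the conditional probability of noncoverage is at least $\alpha+u\psi(C)/4$ for $C\ge C_0$. Therefore
\[
P(\theta\notin I_\sigma)-\alpha\ge\tfrac14u\,\psi(C_0+2)\,P(C_0+1\le C\le C_0+2)-P(C<C_0).
\]
This is positive for large $\gamma$.

\head{Proof of Corollary 1}
Let $h_\sigma$ have odds $\psi_K(Z_K^\sigma)$. Using only that the $\psi_K$ are continuous and vanish at infinity, we show that
\begin{equation}\label{approx}
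\sup_{\bX,\ba,\bbeta,\sigma}P\big(|h(\theta)-h_\sigma(\theta)|>\epsilon\big)\to0\quad\text{for each }\epsilon>0 .
\end{equation}
Given $\epsilon'>0$, choose $t_0>0$ such that every $\psi_K$ is at most $\epsilon'$ on $[t_0,\infty)$. Note that
\[
Z_K=m^{1/2}\sinh^{-1}\Big(\frac{\sigma Z_K^\sigma}{m^{1/2}S}\Big),\qquad\frac{S_K^2}{\sigma^2}=\frac{mS^2/\sigma^2+(Z_K^\sigma)^2}{m+|K|}.
\]
Let $m$ be large and $S/\sigma$ close to 1. If $Z_K^\sigma\ge2t_0$, then $Z_K\ge t_0$ and both odds for ${\cal M}_K$ are at most $\epsilon'$. If $Z_K^\sigma<2t_0$, then $Z_K-Z_K^\sigma$ and $S_K/\sigma-1$ are uniformly small, so the two odds and the two tail areas each differ by at most $\epsilon'$. The same bound holds for the full-model tail areas. Thus $|h(\theta)-h_\sigma(\theta)|$ is at most $\epsilon'$ times a constant that depends only on $|\Kz|$. The distribution of $S/\sigma$ depends only on $m$, and \eqref{approx} follows.

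For small $\epsilon$, Theorem 1 gives $P(u+\epsilon\le h_\sigma(\theta)\le1-u-\epsilon)\ge1-\alpha-2\epsilon$. Combine this with \eqref{approx} and let $\epsilon\to0$.

\head{Proof of Theorem 3}
\underbar{Step 1: comparison of degrees of freedom.} We show that, for $\nu\ge m\ge3$, the function $F_m^{-1}\circ F_\nu$ is Lipschitz with constant $((\nu-2)/(m-2))^{1/2}$. Put $J_\nu=(\nu-2)^{-1/2}f_\nu\circ F_\nu^{-1}$. The claim is equivalent to $J_\nu\le J_m$. Both functions are continuous on $[0,1]$ and vanish at its endpoints. At $w\in(0,1)$, with $x_\nu=F_\nu^{-1}(w)$,
\[
J_\nu'=-(\nu-2)^{1/2}\frac{x_\nu}{1-x_\nu^2},\qquad-J_\nu J_\nu''=\frac{1+x_\nu^2}{(1-x_\nu^2)^2}.
\]
At a positive maximum of $J_\nu-J_m$ we would have $J_\nu'=J_m'$. This gives $|x_\nu|\le|x_m|$ and so $0<-J_\nu J_\nu''\le-J_mJ_m''$. As $J_\nu>J_m$, it follows that $(J_\nu-J_m)''>0$, which is impossible at a maximum.

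\medskip
\noindent\underbar{Step 2: conditioning.} Choose a fixed vector $\boldsymbol\mu_0$ in the span of the first $q$ columns of $\bX$ with $v^{1/2}\bg^\top\boldsymbol\mu_0=\theta$. Write
\[
\by_0=\by-\boldsymbol\mu_0=\boldsymbol c+D\big(x\bg+(1-x^2)^{1/2}\boldsymbol e\big),
\]
where $\boldsymbol c=(\Pi-\bg\bg^\top)\by_0$, $D^2=(\bg^\top\by_0)^2+\RSS$ and $\boldsymbol e$ is the normalized residual vector. The vector $\by_0-\boldsymbol c$ is spherical normal, with mean zero, in $m+1$ dimensions and is independent of $\boldsymbol c$. So $x$ has cdf $F_m$ and is independent of $(\boldsymbol c,D,\boldsymbol e)$. We condition on the latter.

Let $\bg_K=\Pi_K\bg/s_K$. The matrix $\Pi_K-\bg_K\bg_K^\top$ projects onto a subspace of the range of $\Pi-\bg\bg^\top$. Hence
\[
D_K^2=(\bg_K^\top\by_0)^2+\RSS_K=D^2+\|\boldsymbol c\|^2-\|(\Pi_K-\bg_K\bg_K^\top)\boldsymbol c\|^2
\]
is free of $x$ and is at least $D^2$. At $z=\theta$, the full model has tail area $F_m(x)$ and ${\cal M}_K$ has tail area
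\[
H_K(x)=F_{m+|K|}\big((s_KDx+\bg_K^\top\boldsymbol c)/D_K\big).
\]
By Step 1, $F_m^{-1}\circ H_K$ is $\kappa_K$-Lipschitz. Also $\|d\by/dx\|/S=m^{1/2}/(1-x^2)$. So W3 gives, for $x_1<x_2$,
\begin{equation}\label{path}
|\ln r_K(x_2)-\ln r_K(x_1)|\le\eta_K\,m^{1/2}(\tanh^{-1}x_2-\tanh^{-1}x_1).
\end{equation}

\medskip
\noindent\underbar{Step 3: the two tails.} Write $H(x)$ for $h(\theta)$. By W1, $H(x)<u$ implies $F_m(x)<u(1+\tau)$, and $H(x)>1-u$ implies $F_m(-x)<u(1+\tau)$. If either event is empty, the conditional probability of noncoverage is therefore at most $\alpha$. Otherwise, let
\[
x_1=\sup\{x:H(x)<u\},\qquad x_2=\inf\{x:H(x)>1-u\}.
\]
Put $\xi=F_m(x_1)$ and $\zeta=F_m(-x_2)$. Both are at most $u(1+\tau)<1/2$, so $x_1<0<x_2$. It suffices to show that $\xi+\zeta>2u$ is impossible.

Suppose that it holds. Then $\xi\in[u(1-\tau),u(1+\tau)]$ and $\zeta>2u-\xi$. The quantile functions $x(\cdot)$ and $t(\cdot)$ are decreasing and convex on $(0,1/2]$. Hence $x_2-x_1=x(\xi)+x(\zeta)\le L_m$ and $t(\xi)+t(\zeta)\le M_m$. Since
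\[
m^{1/2}\tanh^{-1}x(\epsilon)=m^{1/2}\sinh^{-1}(t(\epsilon)/m^{1/2})\le t(\epsilon)\qquad(\epsilon\le1/2),
\]
it follows from \eqref{path} that $r_K(x_1)/r_K(x_2)\in[1/\Lambda_K,\Lambda_K]$. Here $\Lambda_K=F_m(x_0)/u$ and $x_0=x(u)-\kappa_KL_m$. Note that $|x_0|\le x(u)$.

Put $\xi_K=H_K(x_1)$ and $\zeta_K=1-H_K(x_2)$. The equations $H(x_1)=u$ and $H(x_2)=1-u$ give
\begin{equation}\label{excess}
\xi+\zeta-2u=\sum\big\{r_K(x_1)(u-\xi_K)+r_K(x_2)(u-\zeta_K)\big\}.
\end{equation}
We show that no term is positive. By symmetry, we need only consider $\xi_K<u$. Write $\xi_K=F_m(-x(u)-w)$ with $w>0$. The Lipschitz property gives $\zeta_K\ge F_m(x_0+w)$. As $f_m$ is symmetric and unimodal,
\[
F_m(x_0+w)-F_m(x_0)\ge F_m(x(u)+w)-F_m(x(u))=u-\xi_K .
\]
Thus $\zeta_K-u\ge(\Lambda_K-1)u+(u-\xi_K)\ge\Lambda_K(u-\xi_K)$, and the term is nonpositive. Now \eqref{excess} contradicts $\xi+\zeta>2u$.

\head{Proof of Theorem 4}
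For $I_\sigma$, read $\sigma$, $\Phi$, $z(\cdot)$ and $Z_K^\sigma$ below in place of $S$ and $S_K$, $G_\nu$, $t(\cdot)$ and $Z_K$. Write the endpoints as $\widehat\theta\pm S\,v^{1/2}k_\pm$. Let $T_K$ have cdf $G_{m+|K|}$ and be independent of $\by$, and put
\[
N_K=\big(\widehat\theta_K-\widehat\theta+S_Kv_K^{1/2}T_K\big)\big/\big(S\,v^{1/2}\big).
\]
The equations defining the endpoints are
\begin{equation}\label{ends}
G_m(-k_\pm)-u=\sum r_K\big\{u-P(\pm N_K>k_\pm\,|\,\by)\big\}.
\end{equation}
In particular, $G_m(-k_\pm)\le u(1+\tau)\le1/2$, so that $k_\pm\ge0$.

\medskip
\noindent\underbar{Proof of part (a).} By \eqref{ends}, $|G_m(-k_\pm)-u|\le\sum r_K$, which gives the limit. Let $Y_K=U_K/\RSS$ and
\[
Q_K=(mY_K)^{1/2}+(1+Y_K)^{1/2}\,t(u/2).
\]
For $I_\sigma$, let $Q_K=Z_K^\sigma+z(u/2)$ instead. Since $|\widehat\theta_K-\widehat\theta|\le(vU_K)^{1/2}$, we have $P(\pm N_K>Q_K\,|\,\by)\le u/2$. This includes $K=\varnothing$. Consequently, for any odds,
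\begin{equation}\label{hull}
k_\pm\le\max_{K\in\mathscr G}Q_K\quad\text{whenever the models in $\mathscr G$ have total weight at least }1-u/2 .
\end{equation}
Take $\mathscr G$ to consist of $\varnothing$ and those $K$ with $\exp(-\eta Z_K)\ge u/2$. The corresponding $Q_K$ are bounded by a constant.

\medskip
\noindent\underbar{Proof of part (b).} The distribution of $(S/\sigma,k_+,k_-)$ is the same at all of the parameter values considered. For $\tau\le u/2$, \eqref{ends} shows that $|k_\pm-t(u)|/\tau$ is bounded. By dominated convergence, the right derivative of the expected length with respect to $\tau$ at 0 is
\begin{equation}\label{deriv}
\frac{v^{1/2}}{G_m'(t(u))}\sum\pi_K\,E\Big[S\,e^{-\eta Z_K}\big\{P(|N_K|>t(u)\,|\,\by)-\alpha\big\}\Big].
\end{equation}
It suffices to show that this is negative. Under ${\cal M}_K$ we have $\widehat\theta_K-\widehat\theta=(vU_K)^{1/2}\rho_K\,\omega$, where $\omega$ is a coordinate of the direction of $(\Pi-\Pi_K)\by$. The variables $\omega$, $Y_K$ and $\RSS_K$ are independent.

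For $I_\sigma$, $N_K=\rho_K\omega Z_K^\sigma+s_KT_K\sim N(0,1)$. So $P(|N_K|>z(u)\,|\,Z_K^\sigma)$ has mean $\alpha$. It is nondecreasing in $Z_K^\sigma$, and strictly increasing if $\rho_K>0$. Its covariance with $\exp(-\eta Z_K^\sigma)$ is therefore nonpositive, and is negative if $\rho_K>0$. Hence \eqref{deriv} is negative.

For $I$, let $\nu=m+|K|$. Then
\[
N_K=\big(m(1+Y_K)\big)^{1/2}\Big\{\rho_K\,\omega\Big(\frac{Y_K}{1+Y_K}\Big)^{1/2}+\frac{s_KT_K}{\nu^{1/2}}\Big\}.
\]
As $T_K$ is symmetric and unimodal, $\chi(Y_K)=P(|N_K|>t(u)\,|\,Y_K)$ is strictly increasing. Let $Z\sim N(0,1)$ be independent of $\by$. The variable $\sigma Z/S_K$ is $t_\nu$ and is independent of $(\omega,Y_K)$. Substituting it for $T_K$ shows that $N_K$ has the distribution of
\[
\big(\widehat\theta_K-\widehat\theta+\sigma v_K^{1/2}Z\big)\big/\big(S\,v^{1/2}\big),
\]
which is $t_m$. Thus $E\chi(Y_K)=\alpha$. The expectation in \eqref{deriv} equals
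\[
E\big[(\RSS_K/m)^{1/2}\big]\ {\rm cov}\big((1+Y_K)^{-1/2}e^{-\eta Z_K},\,\chi(Y_K)\big).
\]
This is negative, because the first argument of the covariance is a strictly decreasing function of $Y_K$.

\head{Proof of Theorem 5}
\underbar{Proof of part (a).} Condition W1 is clear. Both $\ln E_K$ and $\ln(1+\sum_JE_J)$ have local Lipschitz constant at most $\eta/(2S)$. For large $n$, we have $\kappa_KL_m<2x(u)$ and $\eta\le\eta_K$ for all $K\in\Kz$. Theorem 3 then applies.

\medskip
\noindent\underbar{Proof of part (b).} If $K\not\subset K^*$, the noncentrality parameter of $U_K/\sigma^2$ is of order $n$. By chi-squared tail bounds, there is a $C>0$ such that the event
\[
{\cal E}_n=\{Z_K\ge Cn^{1/2}\text{ for all }K\not\subset K^*\}
\]
fails with exponentially small probability. On ${\cal E}_n$, the $E_K$ for these models tend to 0 uniformly. If $K\subset K^*$, then $Z_K\le(mY_K)^{1/2}=O_p(1)$.

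If $K^*\notin\Kz$, then no subset $K$ of $K^*$ is in $\Kz$, because $s_K\ge s_{K^*}$. All of the odds then tend to 0 in probability, and $k_\pm\to z(u)$ in probability. If $K^*\in\Kz$, then $d_n\to\infty$ implies that $r_{K^*}\to\tau$ and that the other odds tend to 0, in probability. With $s=s^\infty_{K^*}$, the variable $(\widehat\theta_{K^*}-\widehat\theta)/(S\,v^{1/2})$ is asymptotically $N(0,1-s^2)$. Comparing \eqref{ends} with \eqref{kdef}, each of $k_\pm$ converges in distribution to $k((1-s^2)^{1/2}Z,s)$.

We have $EQ_K^4=O(1)$ for $K\subset K^*$ and $EQ_K^4=O(n^2)$ otherwise. Apply \eqref{hull} with the true models on ${\cal E}_n$, and with all of the models on its complement. The Cauchy--Schwarz inequality gives $Ek_\pm^2=O(1)$. As $S/\sigma\to1$ in mean square, the expected values $E(Sk_\pm)/\sigma$ converge to the means of the limiting distributions. This proves (b).

\medskip
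\noindent\underbar{Proof of part (c).} From \eqref{kdef}, $z(u(1+\tau))<k\le z(u)+|\delta|$. So $e$ is continuous on $(0,1]$, and $e(1)=1$. As $s\to0$, \eqref{kdef} gives $k(\delta,s)\to\max\{z(u(1+\tau)),\delta\}$, locally uniformly in $\delta$. Since $E\max(z,Z)=\Psi(z)$, dominated convergence gives the value of $e(0+)$.

Put $y=(k-\delta)/s$ and $J=\phi(k)/(\tau\phi(y))$. Since $\Phi(-y)<u(1+\tau)/\tau\le0.15$, we have $y>1$. Implicit differentiation of \eqref{kdef} gives
\[
\frac{\partial k}{\partial\delta}=\frac1{1+sJ},\qquad\frac{\partial k}{\partial s}=\frac y{1+sJ},\qquad\frac{\partial^2k}{\partial\delta^2}=\frac{sJ(k+Jy)}{(1+sJ)^3}.
\]
These grow at most linearly in $\delta$, locally uniformly in $s\in(0,1)$. Differentiate under the expectation and integrate by parts against the normal density. With $\delta=(1-s^2)^{1/2}Z$, this gives
\[
z(u)\,e'(s)=E\Big(\frac{\partial k}{\partial s}-s\frac{\partial^2k}{\partial\delta^2}\Big)=E\,\frac{y+sJ(2y-sk)}{(1+sJ)^3}.
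\]
The numerator is at least $y-Jw$, where $w=\max(k-2y,0)$. If $w>0$, then
\[
Jw\le2w\exp(-3y^2/2-2yw)\le2we^{-2w}<1<y .
\]
The numerator is therefore always positive, and $e'(s)>0$.

\end{document}
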